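\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Def}{\mathfrak D}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Imag}{Im}
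\DeclareMathOperator{\Var}{Var}

\title{How Many Pairs Is an Unpaired Sample Worth?\\
Sharp Rates for Paired Data Synthesis in Noise Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unpaired methods for inverse problems synthesize clean--noisy pairs and pass them to a supervised solver. We ask how many such pairs can be made from $n$ noisy observations before some test can tell them from genuine ones. Suppose that the clean law is known and ordinary smooth of order $\beta$ on $\R^d$, and that the noise is additive and independent, with an unknown $s$-H\"older density that is Gaussian outside a cube. We determine, up to constants and for all $n$ and $m$, the least total variation distance between $m$ synthetic and $m$ genuine pairs. The sample is worth $n^{s/(s+\beta)}$ pairs if $s\ge d/2$, and $(n\log n)^{2s/(2\beta+d)}$ pairs otherwise. Generators that train a model and then sample from it independently reach this order exactly when $s<d/4$. For $s\ge d/4$ their optimal order is $n^{4s/(4s+4\beta+d)}$. The least bias of a single pair is $(n\log n)^{-s/(2\beta+d)}$, which can be far below the parametric rate.
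\end{abstract}

\section{Introduction}

Many inverse problems with a known forward operator reduce to the noise model
\[
Y_0=X_0+\Xi ,
\]
in which the law of $\Xi$ is unknown. A supervised solver needs samples of the pair $(X_0,Y_0)$, but often only the two marginals can be observed. A common remedy is to learn a degradation model from the marginals, apply it to clean signals, and train the solver on the resulting pairs as though they had been measured. This has been done with normalizing flows~\cite{deflow}, variational autoencoders~\cite{ludvae} and multi-scale representations~\cite{ludmsr}.

The method LUD-DIF of Bao, Dang, Duan, Jiao and Sun~\cite{luddif} does it with diffusion models, and comes with a bound on the total variation error $\Delta_p$ of one proxy pair. That bound is stated at the population level, and it stays away from zero for any fixed non-Gaussian noise. The downstream solver, however, receives a whole data set, all of it manufactured from the same $n$ noisy observations. Its supervised guarantees carry over if the \emph{joint} law of these $m$ pairs is close to that of $m$ genuine pairs. This raises two questions. How large can $m$ be? And is training a generative model the best way to get there?

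For independent noise, learning the law of $\Xi$ is a deconvolution problem in which the clean law acts as the blur. The classical estimation rate is $n^{-s/(2s+2\beta+d)}$~\cite{fan,comte}; see~\cite{vashistha} for recent rates with generative models. Inserted in the usual Hellinger bound for product measures, this rate accounts for only $n^{2s/(2s+2\beta+d)}$ pairs. Wager~\cite{wager} compares noisy and direct sample sizes through relative efficiency in parametric families.

Our criterion is the deficiency of Le Cam~\cite{lecam}, which has been studied closely between density estimation and its Poisson and Gaussian counterparts~\cite{nussbaum,lowzhou,ray}. Three further works are close to ours. Sample amplification~\cite{axelrod} uses this criterion when input and output have the same law, and already employs outputs that are not conditionally independent. Lou, Bresler and Pananjady~\cite{lou} convert one observation of a location model into one of another model by rejection sampling from a signed kernel. Cui and Liu~\cite{cui} show that, given direct samples from an unknown prior, a posterior approximation averaged over the training data can have bias $O(n^{-k})$ for any $k$; their approximation is a signed mixture in general. None of these works gives the deficiency of indirect with respect to direct observations, and we know of no earlier sharp answer to either question. The contributions of this paper are the following.

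\begin{itemize}
\item We construct a generator that never fits the noise density. It runs rejection sampling, and gives each accept--reject decision its own part of the noisy sample (Theorem~\ref{thm:alg}).
\item We prove a matching lower bound for all $n$ and $m$, including the logarithmic factor (Theorem~\ref{thm:main}). This gives the number of pairs that an unpaired sample is worth, and the least $\Delta_p$ attainable with a batch of $n$ observations (Corollaries~\ref{cor:rate} and~\ref{cor:proxy}).
\item We find the corresponding number for trained generators, whatever their architecture or loss. It is polynomially smaller as soon as $s>d/4$ (Theorem~\ref{thm:trained}).
\end{itemize}

Several ingredients are borrowed. Accepting a proposal through a bounded unbiased estimate is standard in exact simulation~\cite{latuszynski}, and our product weight is a complex-valued form of the Poisson estimator~\cite{beskos}. The lower bounds use Assouad's hypercube~\cite{tsybakov}. The analysis of trained generators uses the quadratic statistics and second-moment method of nonparametric testing~\cite{ingster}, where the denominator $4s+4\beta+d$ also occurs (see~\cite{butucea} for $d=1$).

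\section{Preliminaries}

\paragraph{Notation}
Positive constants $c,C$ may change from line to line. They depend only on the clean law, the kernel $k$ and the class $\F$ introduced below, unless stated otherwise. We write $a\asymp b$ for $cb\le a\le Cb$, and $\widehat\psi(\omega)=\int e^{-\ii\omega\cdot x}\psi(x)\,dx$. The norm of $C^s(\R^d)$ is the sum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older seminorms of the highest ones. We use the inequalities of Chernoff, Bernstein and Pinsker in their usual forms~\cite{blm}.

\paragraph{Weak coupling}
LUD-DIF builds a proxy for $X_0$ by diffusing $Y_0$ to a time $S$ and running the clean reverse process from a time $V$. Let $p$ be the clean density and $\gamma$ the density of $\mathcal N(0,\sigma^2I_d)$. When the method is tuned for the noise $\gamma$, one has $S=0$, and on the original scale the proxy has the law
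\begin{equation}\label{eq:weak}
p^{\rm weak}(x\mid y_0)=\frac{p(x)\gamma(y_0-x)}{(p*\gamma)(y_0)} .
\end{equation}
Following~\cite[Section 4]{luddif}, we measure the bias of any proxy $X'$ by
\[
\Delta_p=\E_{Y_0}\big\|p_{X'\mid Y_0}(\cdot\mid Y_0)-p_{X_0\mid Y_0}(\cdot\mid Y_0)\big\|_{\TV}.
\]
This equals the total variation distance between the laws of $(X',Y_0)$ and $(X_0,Y_0)$.

\paragraph{Poisson splitting}
If $\mathcal P$ is a Poisson process with finite intensity measure $\nu$ and $z$ is a bounded complex function, then~\cite{kingman}
\begin{equation}\label{eq:campbell}
\E\sum_{y\in\mathcal P}z(y)=\int z\,d\nu,\qquad
\E\prod_{y\in\mathcal P}(1+z(y))=\exp\int z\,d\nu .
\end{equation}
Let $Y^1,\dots,Y^n$ be i.i.d.\ with density $g$. Let $\lambda_1,\lambda_2,\dots$ be nonnegative functions, chosen independently of the sample, with $\sum_j\lambda_j\le n/2$ everywhere. Keep the first $N\sim\mathrm{Poisson}(n/2)$ observations. Send each kept point $y$ to group $j$ with probability $2\lambda_j(y)/n$, and discard it with the remaining probability. With an unlimited supply of observations, the groups would be \emph{independent} Poisson processes with intensities $\lambda_jg$, by the marking theorem~\cite{kingman}. Having only $n$ observations costs at most $\PP(N>n)\le e^{-n/6}$ in total variation. We call $\lambda_j$ the \emph{budget} of group $j$. The procedure does not use $g$.

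\section{The budgeted rejection method}

\subsection{Problem Formulation}

Let $X_0$ have density $p$, and let $\Xi$ be independent of $X_0$ with density $f$. Write $P_f$ for the law of $(X_0,Y_0)$ and $g_f=p*f$ for the density of $Y_0$. We observe $\mathbf Y=(Y^1,\dots,Y^n)\sim g_f^{\otimes n}$. As in the bias analysis of~\cite{luddif}, the clean model is taken to be exact, so $p$ is known.

\begin{assumption}[Noise distribution]\label{as:noise}
Fix $s,H,R,\sigma>0$ and $\kappa\in(0,1)$, and let $D=[-R,R]^d$. The density $f$ belongs to the class $\F$ of centered probability densities such that
\[
f=\gamma\ \text{ outside }D,\qquad \|f-\gamma\|_{C^s(\R^d)}\le H,\qquad f\ge\kappa\gamma .
\]
\end{assumption}

Inside the cube, which may have any size, the noise can be skewed, multimodal or correlated. Put $\fmin=\kappa\min_D\gamma$ and $\fmax=\|\gamma\|_\infty+H$. Then $f\ge\fmin$ on $D$, and $f,g_f\le\fmax$ everywhere.

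Fix a real even Schwartz function $k$ with $\widehat k(\omega)=1$ for $|\omega|\le1/2$ and $\widehat k(\omega)=0$ for $|\omega|\ge1$, and let $k_h=h^{-d}k(\cdot/h)$. All moments of $k$ of positive order vanish, so Taylor's formula gives
\begin{equation}\label{eq:bias}
\|k_h*f-f\|_\infty\le Ch^s,\qquad f\in\F .
\end{equation}

\begin{assumption}[Clean distribution]\label{as:clean}
The density $p$ has compact support $\mathcal X$, and $\widehat p$ has no zeros. Define the deconvolution kernel $\phi_h$ by $\widehat\phi_h(\omega)=\widehat k(h\omega)/\widehat p(\omega)$. For some $\beta,C_0>0$,
\[
\text{(i)}\quad|\widehat p(\omega)|\le C_0(1+|\omega|)^{-\beta}\quad(\omega\in\R^d),
\qquad\qquad
\text{(ii)}\quad\|\phi_h\|_1\le C_0h^{-\beta}\quad(0<h\le1).
\]
\end{assumption}

This is an $L^1$ form of ordinary smoothness. Condition (ii) holds if $|\partial^j(1/\widehat p)(\omega)|\le C(1+|\omega|)^{\beta-|j|}$ for $|j|\le d+1$, and there are examples for every $\beta>0$; see Appendix~\ref{app:example}. The lower bounds use (i) and the upper bounds use (ii). Both assumptions are in force from now on. The kernel $\phi_h$ is a real Schwartz function, and $\phi_h*g_f=k_h*f$.

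\paragraph{Generators}
A \emph{generator} is a randomized map, not depending on $f$, from $\mathbf Y$ to $m$ pairs. Let $Q_f$ be the joint law of its output, averaged over $\mathbf Y$. Define
\[
\Def(n,m)=\inf_{\text{generators}}\ \sup_{f\in\F}\ \|Q_f-P_f^{\otimes m}\|_{\TV},
\qquad
m_\varepsilon(n)=\sup\{m:\Def(n,m)\le\varepsilon\}.
\]
If the distance is at most $\varepsilon$, then using synthetic pairs in place of genuine ones changes the risk of every procedure, under every loss with values in $[0,1]$, by at most $\varepsilon$.

A generator is \emph{trained} if it first computes a probability measure $P^\star$ from $\mathbf Y$ and auxiliary randomness, and then returns $m$ independent draws from $P^\star$. Any learned degradation model applied independently to fresh clean signals, that of LUD-DIF included, is a trained generator. Restricting the infimum to such generators defines $\Def^{\rm tr}(n,m)$ and $m^{\rm tr}_\varepsilon(n)$.

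\begin{remark}\label{rem:reduce}
The map $(x,y)\mapsto y-x$ sends $P_f$ to $f$. The randomized map $\xi\mapsto(X,X+\xi)$, with a fresh $X\sim p$, sends $f$ to $P_f$. Applied to each output separately, these maps do not increase total variation and keep trained generators trained. We may therefore replace the target $P_f^{\otimes m}$ by $f^{\otimes m}$, and we do so in the proofs.
\end{remark}

\subsection{Generating pairs via Poisson splitting}

If $f$ were known, we could propose $\xi\sim\gamma$ and accept it with probability proportional to $f(\xi)/\gamma(\xi)$. It is just as good to replace $f(\xi)$ by a bounded nonnegative random weight with mean $f(\xi)$, provided that different proposals receive independent weights. A weight need not be close to its mean, which is why synthesis is cheaper than estimation.

\paragraph{Acceptance weights}
Fix $\xi\in D$, a bandwidth $b\le1$ and an integer $L\ge1$. Set
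\[
c_0=\frac{\fmin}{2},\quad \chi_b=\phi_b-\phi_{\sqrt b},\quad a_b=2C_0\fmax b^{-\beta},\quad
t=\frac{8a_b}{(c_0L)^2},\quad \eta=\frac{2}{c_0Lt}.
\]
Take a group $\mathcal P_0$ with budget $b^{-\beta}|\phi_{\sqrt b}(\xi-\cdot)|$, and groups $\mathcal P_1,\dots,\mathcal P_L$ with budget $t|\chi_b(\xi-\cdot)|$ each. Define
\begin{align*}
T&=b^{\beta}\sum_{y\in\mathcal P_0}\sgn\phi_{\sqrt b}(\xi-y),\\
U_j&=1+\tfrac12\,\one\{\#\mathcal P_j\le2ta_b\}\,\Imag\prod_{y\in\mathcal P_j}\big(1+\ii\eta\sgn\chi_b(\xi-y)\big),\qquad 1\le j\le L.
\end{align*}
Let $\bar T$ be the projection of $T$ onto $[c_0,\fmax+c_0]$. The weight is
\begin{equation}\label{eq:weight}
W=\bar T-c_0+c_0\,U_1\cdots U_L .
\end{equation}
The term $\bar T$ carries the low frequencies of $f$, and the product carries the high ones. The total budget is $\lambda_b(\xi-\cdot)$, where $\lambda_b=b^{-\beta}|\phi_{\sqrt b}|+Lt|\chi_b|$.

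\begin{proposition}[Acceptance weights]\label{prop:weight}
Suppose that the groups are independent Poisson processes. There is $b_0>0$ such that, for $b\le b_0$, $1\le L\le b^{-\beta/2}$, $\xi\in D$ and $f\in\F$,
\[
0\le W\le2^L\fmax,\qquad |\E W-f(\xi)|\le Cb^s,\qquad \|\lambda_b\|_1\le Cb^{-2\beta}/L .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:weight}.\end{proof}

Allowing weights as large as $2^L$ thus divides the budget by $L$, at the price of about $2^L$ proposals per output. Proposals at distance much more than $b$ draw mostly on different observations. The extra proposals therefore cost only a constant factor until there is about one in each cube of side $b$. This is the source of the logarithmic gain.

\paragraph{Budget allocation}
For a base bandwidth $h\le1$ define
\begin{equation}\label{eq:Lambda}
M=\max\{m,h^{-d}\},\qquad \Lambda_m(h)=\frac{M}{\log(eM/m)} .
\end{equation}
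Algorithm~\ref{alg} gives a larger bandwidth, and so a smaller budget, to proposals that come late or fall in a crowded cube. We state it for a general proposal density $q$. Its target is the probability density $q_f\propto qf/\gamma$, which equals $f$ when $q=\gamma$.

\begin{algorithm}[H]
\caption{Budgeted rejection sampling}\label{alg}
\begin{algorithmic}[1]
\STATE Set $L=\lceil\log_2(2M/m)\rceil$, $A=2^{L+1}\fmax/\min_D\gamma$ and $B=\lceil2Am/\kappa\rceil$. Tile $\R^d$ by a grid of cubes of side $h$.
\STATE Draw $\xi_1,\xi_2,\ldots$ i.i.d.\ from $q$. Proposal $l$ belongs to block $r_l=\lceil l/B\rceil$.
\STATE For $\xi_l\in D$, let $N_l$ be the number of proposals of its block that lie in $D$ and in its cube. Set $j_l=\lceil N_l/(Bh^d)\rceil$ and $b_l=h\,(r_lj_l)^{2/\beta}$.
\STATE Call $l$ active if $\xi_l\in D$ and $b_l\le\sqrt h$. By one Poisson splitting of $\mathbf Y$, compute for each active $l$ the weight $W_l$ in~\eqref{eq:weight} with $(\xi,b)=(\xi_l,b_l)$. For all other $l$, set $W_l=\gamma(\xi_l)$.
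\STATE Accept each $\xi_l$ independently with probability $W_l/(A\gamma(\xi_l))$. Return the first $m$ accepted proposals.
\end{algorithmic}
\end{algorithm}

Only the first $h^{-\beta/4}$ blocks can contain active proposals. If the splitting asks for more than $n$ observations, the algorithm returns $\xi_1,\dots,\xi_m$.

\begin{theorem}\label{thm:alg}
Suppose that $q\le C_q$ on $D$. There are $h_0\in(0,1)$ and $C_1\ge1$, which may also depend on $C_q$, with the following property. Let $h\le h_0$, $m\ge1$ and $n\ge C_1h^{-2\beta}\Lambda_m(h)$. Then the budgets in Algorithm~\ref{alg} always sum to at most $n/2$. For every $f\in\F$, the output law is within total variation $e^{-n/6}$ of a law $\widetilde Q_f$ satisfying
\[
\KL\big(\widetilde Q_f\,\big\|\,q_f^{\otimes m}\big)\le C_1mh^{2s}.
\]
In particular, the output law is within total variation $C\sqrt m\,h^s$ of $q_f^{\otimes m}$.
\end{theorem}
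\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\section{The Optimality Analysis}

No generator can improve the sample size in Theorem~\ref{thm:alg} by more than a constant factor.

\begin{proposition}\label{prop:lower}
There is $c_*\in(0,1)$ such that, whenever $h\le c_*$ and $n\le c_*h^{-2\beta}\Lambda_m(h)$,
\[
\Def(n,m)\ge c_*\min\{1,\sqrt m\,h^s\}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Solving $n\asymp h^{-2\beta}\Lambda_m(h)$ for $h$ gives the main result.

\begin{theorem}[Exact order of the synthesis error]\label{thm:main}
Let $n_0=n^{d/(2\beta+d)}$. Uniformly over all $n,m\ge1$,
\[
\Def(n,m)\asymp\min\{1,\sqrt m\,h_*^s\},\qquad
h_*=\begin{cases}
\big(n\log(en_0/m)\big)^{-1/(2\beta+d)},& m<n_0,\\[2pt]
\min\{1,(m/n)^{1/(2\beta)}\},& m\ge n_0 .
\end{cases}
\]
\end{theorem}

\begin{corollary}[Worth of an unpaired sample]\label{cor:rate}
There is $\varepsilon_0>0$ such that, for fixed $\varepsilon\in(0,\varepsilon_0)$ and all large $n$, with constants depending also on $\varepsilon$,
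\[
m_\varepsilon(n)\asymp
\begin{cases}
(n\log n)^{2s/(2\beta+d)},& s<d/2,\\
n^{s/(s+\beta)},& s\ge d/2 .
\end{cases}
\]
\end{corollary}
\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}]
See Appendix~\ref{app:main}.
\end{proof}

A trained generator faces a further obstacle. All of its outputs share the random error of the fitted model, and a test can detect this by correlating one half of the data set with the other.

\begin{theorem}[Trained generators]\label{thm:trained}
There is $\varepsilon_0>0$ such that, for fixed $\varepsilon\in(0,\varepsilon_0)$ and all large $n$, with constants depending also on $\varepsilon$,
\[
m^{\rm tr}_\varepsilon(n)\asymp
\begin{cases}
(n\log n)^{2s/(2\beta+d)},& s<d/4,\\
n^{4s/(4s+4\beta+d)},& s\ge d/4 .
\end{cases}
\]
Hence $m_\varepsilon(n)/m^{\rm tr}_\varepsilon(n)$ is bounded if $s<d/4$, is of the order of a positive power of $\log n$ if $s=d/4$, and grows polynomially if $s>d/4$.
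\end{theorem}
\begin{proof}See Appendix~\ref{app:trained}.\end{proof}

For example, take $d=4$ and $s=\beta=2$. The estimation rate accounts for $n^{1/3}$ pairs, the best trained generator delivers $n^{2/5}$, and Algorithm~\ref{alg} delivers the optimal $n^{1/2}$.

We now return to the proxy pairs of~\cite{luddif}. A \emph{proxy rule with batch size $n$} is a randomized map, not depending on $f$, that produces $X'$ from $Y_0$ and an independent batch $\mathbf Y\sim g_f^{\otimes n}$. The conditional law $p_{X'\mid Y_0}$ is averaged over the batch, as it is in the expected training loss.

\begin{corollary}[Least bias of a proxy pair]\label{cor:proxy}
Suppose in addition that $p$ is bounded. For $n\ge2$,
\[
\inf_{\text{proxy rules}}\ \sup_{f\in\F}\ \Delta_p\asymp(n\log n)^{-s/(2\beta+d)} .
\]
The rate is attained by drawing proxies from the weak coupling~\eqref{eq:weak} and accepting one of them as in Algorithm~\ref{alg}.
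\end{corollary}
\begin{proof}See Appendix~\ref{app:proxy}.\end{proof}

\begin{remark}
This rate is $o(n^{-1/2})$ when $s\ge\beta+d/2$. There is no conflict with lower bounds for estimation. For a fixed batch, the proxy law may be far from the posterior; its errors cancel on averaging over batches.
\end{remark}

\section{Conclusion and Future Work}

We have determined, up to constants, how closely $m$ genuine pairs can be imitated from $n$ unpaired noisy observations. More pairs can be made than the estimation rate suggests, and for $s>d/4$ the optimum is out of reach for every method that samples independently from a fitted model.

The results are statistical, and we make no claim about performance on images. The constants depend on $d$, and Algorithm~\ref{alg} needs the kernels $\phi_h$. The lower bounds remain valid for larger noise classes, and when the clean law is available only through samples. The upper bounds use a known clean law, independent noise and Assumption~\ref{as:clean}(ii). It remains open how many clean samples they require, and what the rates are when $\widehat p$ has zeros.

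\begin{thebibliography}{99}\small

\bibitem{axelrod} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

\bibitem{luddif} C.~Bao, Y.~Dang, C.~Duan, Y.~Jiao, and D.~Sun. Diffusion based unpaired data learning for inverse problems. arXiv:2609.01370, 2026.

\bibitem{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 68:333--382, 2006.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{butucea} C.~Butucea. Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.}, 35:1907--1930, 2007.

\bibitem{comte} F.~Comte and C.~Lacour. Anisotropic adaptive kernel deconvolution. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49:569--609, 2013.

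\bibitem{cui} H.~Cui and J.~Liu. A black-box debiasing framework for conditional sampling. arXiv:2510.11071, 2025.

\bibitem{fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{kingman} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem{latuszynski} K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos, and G.~O. Roberts. Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures Algorithms}, 38:441--452, 2011.

\bibitem{lecam} L.~Le~Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 35:1419--1455, 1964.

\bibitem{lou} M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

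\bibitem{lowzhou} M.~G. Low and H.~H. Zhou. A complement to Le Cam's theorem. \emph{Ann. Statist.}, 35:1146--1165, 2007.

\bibitem{nussbaum} M.~Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.}, 24:2399--2430, 1996.

\bibitem{ray} K.~Ray and J.~Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.}, 1:101--170, 2018.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vashistha} R.~Vashistha, A.~Sarkar, and A.~Farahi. Nonparametric deconvolution and denoising using simulation based inference. arXiv:2606.21907, 2026.

\bibitem{wager} S.~Wager. The efficiency of density deconvolution. arXiv:1507.00832, 2015.

\bibitem{deflow} V.~Wolf, A.~Lugmayr, M.~Danelljan, L.~Van~Gool, and R.~Timofte. DeFlow: Learning complex image degradations from unpaired data with conditional flows. In \emph{CVPR}, pages 94--103, 2021.

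\bibitem{ludvae} D.~Zheng, X.~Zhang, K.~Ma, and C.~Bao. Learn from unpaired data for image restoration: A variational Bayes approach. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 45:5889--5903, 2023.

\bibitem{ludmsr} Y.~Zou, H.~Zhang, Z.~Shen, and C.~Bao. Unpaired joint distribution modeling via multi-scale image representations. arXiv:2607.08198, 2026.

\end{thebibliography}

\appendix
\section{Theoretical details}

\subsection{Proof of Proposition~\ref{prop:weight}}\label{app:weight}

Assumption~\ref{as:clean}(ii) gives $\|\phi_{\sqrt b}\|_1\le C_0b^{-\beta/2}$ and $\|\chi_b\|_1\le2C_0b^{-\beta}$. Since $L\le b^{-\beta/2}$,
\[
\|\lambda_b\|_1\le Cb^{-3\beta/2}+Cb^{-2\beta}/L\le Cb^{-2\beta}/L .
\]

\noindent\textbf{Step 1. Low frequencies.}
By~\eqref{eq:campbell}, $\E T=(k_{\sqrt b}*f)(\xi)$. For small $b$ this is within $c_0/2$ of $f(\xi)\in[2c_0,\fmax]$. Therefore
\[
|\bar T-T|\le|T-\E T|\,\one\{|T-\E T|>c_0/2\}.
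\]
The variable $b^{-\beta}T$ is a difference of two independent Poisson variables whose means sum to at most $Cb^{-3\beta/2}$. Thus $\Var T\le C$, and Bernstein's inequality gives $\PP(|T-\E T|>c_0/2)\le2\exp(-cb^{-\beta/2})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:low}
\E\bar T=(k_{\sqrt b}*f)(\xi)+O(b^s).
\end{equation}

\noindent\textbf{Step 2. High frequencies.}
Let
\[
u=(\chi_b*g_f)(\xi)=(k_b*f-k_{\sqrt b}*f)(\xi),
\]
so that $|u|\le Cb^{s/2}$ by~\eqref{eq:bias}. Let $Z$ be the product in the definition of $U_1$, and let $N=\#\mathcal P_1$. We have $\E N\le ta_b$, $\eta^2ta_b=1/2$ and $|Z|^2=(1+\eta^2)^N$. Formula~\eqref{eq:campbell} gives
\[
\E Z=e^{\ii\eta tu}=e^{2\ii u/(c_0L)},\qquad \E|Z|^2=e^{\eta^2\E N}\le e^{1/2}.
\]
On $\{N\le2ta_b\}$ we have $|Z|\le e^{1/2}<2$. Hence $U_j\in[0,2]$, and $0\le W\le\fmax+c_02^L\le2^L\fmax$.

Next, $ta_b\ge cb^{-2\beta}/L^2\ge cb^{-\beta}$, so $\PP(N>2ta_b)\le\exp(-cb^{-\beta})$. By the Cauchy--Schwarz inequality,
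\[
\E U_1=1+y,\qquad y=\tfrac12\sin\frac{2u}{c_0L}+O\big(e^{-cb^{-\beta}}\big).
\]
It follows that $Ly=u/c_0+O(b^s)$, and $|Ly|\le1$ for small $b$. By independence,
\[
\E[U_1\cdots U_L]=(1+y)^L=1+Ly+O(L^2y^2)=1+u/c_0+O(b^s).
\]
Together with~\eqref{eq:low}, this gives $\E W=(k_b*f)(\xi)+O(b^s)=f(\xi)+O(b^s)$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The definitions give $A\ge4$, $M\le B\le CM$ and $L\asymp\log(eM/m)$. For small $h$ and every active $l$ we have $b_l\le b_0$ and
\[
L\le\log_2(4h^{-d})\le h^{-\beta/4}\le b_l^{-\beta/2}.
\]
So Proposition~\ref{prop:weight} applies, and $W_l/(A\gamma(\xi_l))\in[0,1/2]$ for every $l$.

\medskip\noindent\textbf{Step 1. Budget estimate.}
Let $\psi$ be a Schwartz function with $\widehat\psi$ supported in $\{|\omega|\le1/h\}$. Then $\psi=\psi*k_{h/2}$. Summing over the grid cubes $I$, the rapid decay of $k$ gives $\sum_I\sup_{\xi\in I}|k_{h/2}(\xi-z)|\le Ch^{-d}$ for all $z$. Consequently
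\[
\sum_I\sup_{\xi\in I}|\psi(\xi-y)|\le Ch^{-d}\|\psi\|_1,\qquad y\in\R^d.
\]
For $h\le b\le\sqrt h$, this applies to $\phi_{\sqrt b}$ and to $\chi_b$. It yields
\[
\sum_I\sup_{\xi\in I}\lambda_b(\xi-y)\le Ch^{-d}\|\lambda_b\|_1\le Ch^{-d}b^{-2\beta}/L .
\]
For given $r$ and $j$, each cube contains at most $jBh^d$ active proposals with $(r_l,j_l)=(r,j)$. All of them have $b_l^{-2\beta}=h^{-2\beta}(rj)^{-4}$. Hence, for every $y$ and every sequence of proposals,
\[
\sum_{l\text{ active}}\lambda_{b_l}(\xi_l-y)\le\frac{CBh^{-2\beta}}{L}\sum_{r,j\ge1}\frac{j}{(rj)^4}\le Ch^{-2\beta}\Lambda_m(h).
\]
This is at most $n/2$ if $C_1$ is large.

\medskip\noindent\textbf{Step 2. Error of one decision.}
Let $\widetilde Q_f$ be the output law when the groups are exact independent Poisson processes. It is within $e^{-n/6}$ of the actual output law. In this version, given all proposals, the decisions are independent, with acceptance probabilities
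\[
\tilde\pi_l=\frac{\E[W_l\mid\xi_1,\xi_2,\dots]}{A\gamma(\xi_l)}.
\]
Ordinary rejection sampling uses $\pi_l=f(\xi_l)/(A\gamma(\xi_l))\in[\kappa/A,1/2]$, and its output law is $q_f^{\otimes m}$.

If $\xi_l\notin D$, then $\tilde\pi_l=\pi_l$; put $j_l=1$ in this case. If $l$ is active, then $|\tilde\pi_l-\pi_l|\le Cb_l^s/A$. In the remaining case $\tilde\pi_l=1/A$ and $|\tilde\pi_l-\pi_l|\le C/A$, while $1<(b_l/\sqrt h)^{2s}=h^s(r_lj_l)^{4s/\beta}$. So in all cases, for small $h$,
\[
\tilde\pi_l\ge\frac{\kappa}{2A},\qquad |\tilde\pi_l-\pi_l|\le\frac CA\,h^s(r_lj_l)^{4s/\beta}.
\]
The divergence $K_l$ of $\mathrm{Bernoulli}(\tilde\pi_l)$ from $\mathrm{Bernoulli}(\pi_l)$ therefore satisfies
\[
K_l\le\frac{(\tilde\pi_l-\pi_l)^2}{\pi_l(1-\pi_l)}\le\frac CA\,h^{2s}(r_lj_l)^{8s/\beta}.
\]
Given $\xi_l\in D$, the count $N_l-1$ is binomial with mean at most $C_qBh^d$, and $Bh^d\ge1$. Each fixed moment of $j_l$ is thus bounded by a constant. Hence $\E K_l\le CA^{-1}h^{2s}r_l^{8s/\beta}$.

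\medskip\noindent\textbf{Step 3. Error of the output.}
Let $\tau$ be the index of the $m$-th acceptance. Given all proposals, the number of acceptances in the first $r-1$ blocks dominates a binomial variable with mean $(r-1)B\kappa/(2A)\ge(r-1)m$. Chernoff's bound gives
\[
\PP(\tau\ge l\mid\xi_1,\xi_2,\dots)\le Ce^{-r_l/8}.
\]
The output is a function of the proposals and of the decisions up to $\tau$. By data processing and the chain rule,
\[
\KL(\widetilde Q_f\|q_f^{\otimes m})\le\sum_{l\ge1}\E\big[\one\{\tau\ge l\}K_l\big]
\le\frac{CB}{A}h^{2s}\sum_{r\ge1}e^{-r/8}r^{8s/\beta}\le Cmh^{2s}.
\]
The last assertion follows from Pinsker's inequality, because $n\ge h^{-2\beta}$ implies $e^{-n/6}\le Ch^s$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\|\psi\|_\infty=\min_D\gamma$ whose moments of orders $0,\dots,\lceil\beta\rceil$ vanish. For small $h$, choose $J\asymp h^{-d}$ disjoint cubes $I_j=z_j+(0,h)^d\subset D$. Put $\psi_j=\psi((\cdot-z_j)/h)$ and $w_j=\psi_j/\gamma$, so that $|w_j|\le\one_{I_j}$ and $\int w_j\gamma=0$. For $\theta\in\{\pm1\}^J$ let
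\[
w_\theta=\sum_j\theta_jw_j,\qquad f_\theta=(1+\delta w_\theta)\gamma,\qquad \delta=c_1\min\{h^s,m^{-1/2}\}.
\]
If the constant $c_1\le\min\{1/4,1-\kappa\}$ is small enough, every $f_\theta$ belongs to $\F$. The number $v=\int w_\theta^2\gamma$ does not depend on $\theta$, and $c\le v\le1$.

Let $\theta$ be uniform and, given $\theta$, let $\mathbf Y\sim g_\theta^{\otimes n}$, where $g_\theta=p*f_\theta$. Write $\theta^{(j)}$ for $\theta$ with its $j$-th sign reversed, and define
\[
\rho_j=\E[\theta_j\mid\mathbf Y,(\theta_i)_{i\ne j}].
\]
We need three lemmas. The first says that the data reveal little about any one sign.

\begin{lemma}\label{lem:rho}
For all $t\ge2$ and all $j$, $\ (\E|\rho_j|^t)^{1/t}\le C\delta\big(\sqrt{tnh^{2\beta+d}}+th^\beta\big)$.
\end{lemma}
\begin{proof}
The vanishing moments make $|\omega|^{-\beta}\widehat\psi(\omega)$ integrable and square integrable. Assumption~\ref{as:clean}(i) and scaling then give
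\[
\|p*\psi_j\|_\infty\le Ch^\beta,\qquad\|p*\psi_j\|_2^2\le Ch^{2\beta+d}.
\]
The function $p*\psi_j$ is supported in the compact set $\mathcal X+D$, on which every $g_\theta$ is at least $\frac34p*\gamma\ge c$.

Let $\ell=\sum_{i=1}^n\log(g_\theta/g_{\theta^{(j)}})(Y^i)$. By Bayes' rule, $|\rho_j|=|\tanh(\ell/2)|\le\min\{1,|\ell|\}$. Condition on $\theta$. The summands of $\ell$ are bounded by $C\delta h^\beta$ and have second moment at most $C\delta^2h^{2\beta+d}$. Their mean is a KL divergence, so it lies between $0$ and the $\chi^2$ divergence, which is at most $C\delta^2h^{2\beta+d}$. Thus
\[
|\rho_j|\le\min\{1,\E\ell\}+|\ell-\E\ell|\le C\delta\sqrt{nh^{2\beta+d}}+|\ell-\E\ell| .
\]
Bernstein's inequality bounds the $L^t$ norm of the last term by $C\delta(\sqrt{tnh^{2\beta+d}}+th^\beta)$.
\end{proof}

The second lemma limits the correlation between $\theta$ and anything computed from the data.

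\begin{lemma}\label{lem:corr}
Let $Z$ be conditionally independent of $\theta$ given $\mathbf Y$. Let $G(\theta,z)$ be bounded and odd in $\theta$, with $|G(\theta,z)-G(\theta^{(j)},z)|\le2A_j(z)$ for all $\theta,z,j$. Then
\[
\E G(\theta,Z)\le\E\sum_jA_j(Z)|\rho_j| .
\]
\end{lemma}
\begin{proof}
For fixed $z$, let $G_j$ be the uniform average of $G$ over $\theta_{j+1},\dots,\theta_J$. Then $G_J=G$, and $G_0=0$ by oddness. Moreover, $G_j-G_{j-1}=\theta_jF_j(\theta_1,\dots,\theta_{j-1},z)$ with $|F_j|\le A_j(z)$. Conditional independence gives $\E[\theta_j\mid\mathbf Y,Z,(\theta_i)_{i\ne j}]=\rho_j$. Hence $\E[\theta_jF_j]=\E[\rho_jF_j]$, and we sum over $j$.
\end{proof}

The third lemma shows that genuine samples do correlate with $\theta$. For $\xi_1,\dots,\xi_m\in\R^d$ set
\[
x=\frac1{4\sqrt m},\qquad a_j=x\sum_{l=1}^mw_j(\xi_l),\qquad T_\theta=\sum_j\theta_ja_j=x\sum_{l=1}^mw_\theta(\xi_l).
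\]

\begin{lemma}\label{lem:signal}
There is a constant $c_2>0$ such that $\E_\theta\int\sin T_\theta\,df_\theta^{\otimes m}\ge c_2\sqrt m\,\delta$, where $\E_\theta$ is the average over $\theta$.
\end{lemma}
\begin{proof}
Fix $\theta$ and let $\varphi(u)=\int e^{\ii xw_\theta}(1+u\delta w_\theta)\gamma$ for $|u|\le1$. Since $\int w_\theta\gamma=0$ and $|w_\theta|\le1$,
\[
\varphi'(u)=\ii\delta xv(1+z)\quad\text{with }|z|\le\frac x2\le\frac18,
\qquad |\varphi(u)-1|\le\frac{x^2}2+\delta x\le\frac3{32m}.
\]
So $|\varphi^{m-1}-1|\le e^{3/32}-1\le1/8$, and $\Imag(\varphi^m)'\ge\frac12m\delta xv=\frac18v\sqrt m\,\delta$. The mean of the two integrals belonging to $\theta$ and $-\theta$ equals $\frac12\Imag(\varphi(1)^m-\varphi(-1)^m)$. It is therefore at least $\frac18v\sqrt m\,\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We compare genuine and synthetic samples through the test function
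\[
G=\one\{\|a\|_2\le K\}\sin T_\theta,
\]
where $a=(a_j)_{j\le J}$ and $K\ge1$ is a constant.

\medskip\noindent\textbf{Step 1. Genuine samples.}
Under $\gamma^{\otimes m}$ we have $\E\|a\|_2^2=v/16\le1$, so $G'=\sin T_\theta-G$ has second moment at most $K^{-2}$. Also $\E_\theta\int G'\,d\gamma^{\otimes m}=0$ by oddness, and
\[
\chi^2(f_\theta^{\otimes m}\|\gamma^{\otimes m})=(1+\delta^2v)^m-1\le2m\delta^2 .
\]
The Cauchy--Schwarz inequality gives $|\E_\theta\int G'\,df_\theta^{\otimes m}|\le\sqrt{2m}\,\delta/K$. For $K$ large, Lemma~\ref{lem:signal} yields
\begin{equation}\label{eq:genuine}
\E_\theta\int G\,df_\theta^{\otimes m}\ge\tfrac12c_2\sqrt m\,\delta .
\end{equation}

\noindent\textbf{Step 2. Synthetic samples.}
Let $Z$ be the output of any generator. Lemma~\ref{lem:corr} applies with $A_j=|a_j|\one\{\|a\|_2\le K\}$. This vector satisfies $\|A\|_1\le\sqrt m$ and $\|A\|_2\le K$. Let $t=2\log(eM/m)\ge2$, and let $t'$ be the conjugate exponent. By interpolation,
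\[
\|A\|_{t'}\le\|A\|_1^{1-2/t}\|A\|_2^{2/t}\le K\sqrt m\;m^{-1/t}.
\]
H\"older's inequality and Lemma~\ref{lem:rho} now give
\[
\E G(\theta,Z)\le K\sqrt m\;m^{-1/t}\Big(\sum_j\E|\rho_j|^t\Big)^{1/t}
\le C\sqrt m\,\delta\,(J/m)^{1/t}\big(\sqrt{tnh^{2\beta+d}}+th^\beta\big).
\]
If $m\ge h^{-d}$, then $t=2$ and $\Lambda_m(h)=m$. If $m<h^{-d}$, then $(J/m)^{1/t}\le C$ and $th^d=2/\Lambda_m(h)$. In both cases,
\[
\E G(\theta,Z)\le C\sqrt m\,\delta\Big(\sqrt{nh^{2\beta}/\Lambda_m(h)}+h^\beta\log(e/h)\Big)\le\tfrac14c_2\sqrt m\,\delta,
\]
provided that $c_*$ is small. Since $|G|\le1$, comparison with~\eqref{eq:genuine} shows that for some $\theta$ the total variation error is at least
\[
\tfrac18c_2\sqrt m\,\delta=\tfrac18c_1c_2\min\{1,\sqrt m\,h^s\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}\label{app:main}

Write $N(h)=h^{-2\beta}\Lambda_m(h)$. If $n_0\le m\le n$, then $h_*^{-d}\le m$ and $N(h_*)=n$. If $m>n$, then $h_*=1$ and $N(h_*)=m>n$. If $m<n_0$, put $\ell=\log(en_0/m)\ge1$. Then $h_*^{-d}=n_0\ell^{d/(2\beta+d)}\ge m$ and $\ell\le\log(eh_*^{-d}/m)\le2\ell$, so $n/2\le N(h_*)\le n$. Thus $n\le2N(h_*)$ always, and $N(h_*)\le n$ whenever $h_*<1$.

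The function $\Lambda_m$ is nonincreasing. Let $u=C_1^{1/(2\beta)}$, with $C_1$ and $h_0$ taken from Theorem~\ref{thm:alg} for $q=\gamma$. If $uh_*\le h_0$, then $C_1N(uh_*)\le N(h_*)\le n$, and that theorem gives the upper bound. If $uh_*>h_0$, then $\sqrt m\,h_*^s\ge c$ and the upper bound is trivial. For the lower bound, take a constant $u'\le c_*$ with $2(u')^{2\beta}\le c_*$. Then $n\le2N(h_*)\le c_*N(u'h_*)$, and Proposition~\ref{prop:lower} applies with $h=u'h_*$. This proves the theorem.

For the corollary, regard $e(m)=\sqrt m\,h_*^s$ as a function of real $m\ge1$. Since $h_*$ is nondecreasing in $m$, we have $e(um)\ge\sqrt u\,e(m)$ for $u\ge1$. It therefore suffices to check that $e(m)\asymp1$ at the stated value of $m$, and to take $\varepsilon_0$ below the lower constant of the theorem. If $s\ge d/2$, then $m=n^{s/(s+\beta)}\ge n_0$ and $e(m)=1$. If $s<d/2$, then $m=(n\log n)^{2s/(2\beta+d)}$ is polynomially smaller than $n_0$. So $\log(en_0/m)\asymp\log n$, and $e(m)\asymp1$. \qed

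\subsection{Proof of Theorem~\ref{thm:trained}}\label{app:trained}

For $s<d/4$, the upper bound on $m^{\rm tr}_\varepsilon(n)$ follows from Corollary~\ref{cor:rate}. Steps 1 and 2 prove the upper bound for $s\ge d/4$. Steps 3 and 4 construct the generators.

\medskip\noindent\textbf{Step 1. Constraints on the fitted model.}
Let $s\ge d/4$ and let $m$ be large. Use the family of Appendix~\ref{app:lower} with $h=m^{-1/(2s)}$. Then $\delta=c_1m^{-1/2}$ and $\sqrt J\le Cm$. Put $\zeta=c_1c_2/28$ and take $\varepsilon_0\le\zeta$. If $\Def^{\rm tr}(n,m)\le\varepsilon$, then some trained generator has error at most $\zeta$ under every $f_\theta$. Let $P^\star$ be its fitted measure, and fix $\theta$.

Let $e=(e_j)_{j\le J}$ be functions with $|e_j|\le\one_{I_j}$, and let $m_1=\lfloor m/2\rfloor$. For a probability measure $P$ on $\R^d$, define
\[
\pi(P)=(P(I_j))_{j\le J},\qquad \mu(P)=\Big\|\int e\,dP\Big\|_2^2,\qquad \nu(P)=\|\pi(P)\|_2/m_1 .
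\]
Let $\Gamma$ be the inner product of the averages of $e$ over the first $m_1$ samples and over the next $m_1$ samples. The $e_j$ have disjoint supports, so the covariance matrix $\Sigma$ of $e$ under $P$ satisfies $0\preceq\Sigma\preceq\operatorname{diag}\pi(P)$. Under $P^{\otimes m}$, with $\bar e=\int e\,dP$,
\[
\E\Gamma=\mu,\qquad
\Var\Gamma=\frac2{m_1}\bar e^\top\Sigma\bar e+\frac1{m_1^2}\operatorname{tr}\Sigma^2\le2\nu\mu+\nu^2,
\qquad \E|\Gamma|\le\mu+\nu .
\]
Suppose that $u>0$ satisfies $\mu(f_\theta)+\nu(f_\theta)\le\zeta u$. By Markov's inequality, the event $\{\Gamma>u/2\}$ has probability at most $2\zeta$ for genuine samples, and hence at most $3\zeta$ for synthetic ones. If $\mu(P^\star)>u$ and $\nu(P^\star)\le\mu(P^\star)/20$, then by Chebyshev's inequality this event has probability at least $1/2$ given $P^\star$. Therefore
\begin{equation}\label{eq:transfer}
\PP\big(\mu(P^\star)>u,\ \nu(P^\star)\le\mu(P^\star)/20\big)\le6\zeta .
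\end{equation}

We apply~\eqref{eq:transfer} twice. Each $I_j$ has $f_\theta$-mass at most $C/J$, so $\nu(f_\theta)\le C/(m\sqrt J)\le C/J$.

First take $e_j=\one_{I_j}$ and $u=K_1/J$, with $K_1$ a large constant. Here $\mu=\|\pi\|_2^2$ and $\mu(f_\theta)\le C/J$. The inequality $\mu>u$ already implies $\nu/\mu\le\sqrt J/(m_1\sqrt{K_1})\le1/20$. Hence $\|\pi(P^\star)\|_2^2\le K_1/J$ with probability at least $1-6\zeta$.

Next take $e_j=\sin(xw_j)/x$ and $u=K_2/(m\sqrt J)$, with $K_2$ a constant that is large relative to $K_1$. We have $|e_j-w_j|\le x^2\one_{I_j}$ and $|\int w_jf_\theta|\le C\delta/J$, so $\mu(f_\theta)\le C/(mJ)$. When $\|\pi(P^\star)\|_2^2\le K_1/J$, we have $\nu(P^\star)\le u/20$. With $\bar e=\int e\,dP^\star$, we conclude that the event
\[
\mathcal E=\big\{\|\bar e\|_2^2\le K_2/(m\sqrt J)\big\}
\]
has probability at least $1-12\zeta$ under every $f_\theta$.

\medskip\noindent\textbf{Step 2. The necessary sample size.}
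Let $\theta$ be uniform again. Given $P^\star$ and $\theta$, the mean of $\sin T_\theta$ over the synthetic sample is
\[
G_0(\theta,P^\star)=\Imag\Big(\int\cos(xw_\theta)\,dP^\star+\ii x\sum_j\theta_j\bar e_j\Big)^m .
\]
The cosine term does not depend on $\theta$, because the $w_j$ have disjoint supports. So $G_0$ is odd in $\theta$. The number in parentheses has modulus at most one, so reversing $\theta_j$ changes $G_0$ by at most $2mx|\bar e_j|\le2\sqrt m\,|\bar e_j|$.

Lemma~\ref{lem:signal} and the accuracy of the generator give $\E G_0\ge c_1c_2-2\zeta$. Hence $\E[G_0\one_{\mathcal E}]\ge c_1c_2-14\zeta=c_1c_2/2$. Apply Lemma~\ref{lem:corr} with $Z=P^\star$ and $G=G_0\one_{\mathcal E}$, followed by the Cauchy--Schwarz inequality and Lemma~\ref{lem:rho} with $t=2$. This gives
\[
\frac{c_1c_2}2\le\sqrt{K_2}\,J^{-1/4}\Big(\sum_j\E\rho_j^2\Big)^{1/2}
\le\frac{CJ^{1/4}}{\sqrt m}\big(\sqrt{nh^{2\beta+d}}+h^\beta\big)
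\le C\sqrt{\frac{nh^{2\beta+d/2}}m}+Ch^\beta .
\]
For large $m$ it follows that $n\ge cmh^{-2\beta-d/2}=cm^{(4s+4\beta+d)/(4s)}$.

\medskip\noindent\textbf{Step 3. A trained generator for $s\le d/4$.}
Let $\eta>0$ be a small constant depending on $\varepsilon$. Put $h=(\eta/m)^{1/(2s)}$ and $m'=m\lceil m/\varepsilon\rceil$. Run Algorithm~\ref{alg} with $q=\gamma$ and $m'$ outputs, and let $P^\star$ be their empirical measure. Theorem~\ref{thm:alg} applies if $m$ is large and $n\ge C_1h^{-2\beta}\Lambda_{m'}(h)$.

Drawing $m$ of these points with replacement differs from drawing them without replacement by at most $m^2/(2m')\le\varepsilon/2$ in total variation. After a uniform permutation of the coordinates, $\widetilde Q_f$ is exchangeable and still has divergence at most $C_1m'h^{2s}$ from $f^{\otimes m'}$. Divergence from a product measure is superadditive over the $m'/m$ consecutive blocks of length $m$. The first block thus has divergence at most $C_1mh^{2s}=C_1\eta$ from $f^{\otimes m}$. The total error is at most
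\[
\varepsilon/2+\sqrt{C_1\eta}+e^{-n/6},
\]
which is below $\varepsilon$ for small $\eta$ and large $n$.

If $s=d/4$, then $m'\asymp h^{-d}$. The required sample size is then of order $m^{(2\beta+d)/(2s)}=m^{(4s+4\beta+d)/(4s)}$. If $s<d/4$, then $h^{-d}/m'$ grows as a power of $m$. The required sample size is then of order $m^{(2\beta+d)/(2s)}/\log m$. Inverting these relations gives the stated orders.

\medskip\noindent\textbf{Step 4. A trained generator for $s>d/4$.}
Fix a small $\eta\in(0,1)$. Let $m=\lfloor\eta n^{4s/(4s+4\beta+d)}\rfloor$ and $h=(\eta/m)^{1/(2s)}$. Then
\begin{equation}\label{eq:scales}
mh^{2s}=\eta,\qquad \frac{mh^{-2\beta}}n\le\eta h^{d/2},\qquad \frac{h^{-2\beta-d}}n\le h^{2s-d/2}.
\end{equation}
In this step $C$ does not depend on $\eta$, and $o(1)$ refers to $n\to\infty$, uniformly over $\F$. Define
\[
\Pi z=\one_D\Big(z-\frac1{|D|}\int_Dz\Big),\qquad F_n=\frac1n\sum_{i=1}^n\phi_h(\cdot-Y^i).
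\]
Let $P^\star$ have density $f^\star=\gamma+\Pi(F_n-\gamma)$ if this function is nonnegative, and density $\gamma$ otherwise. Since $\Pi(f-\gamma)=f-\gamma$,
\[
f^\star-f=z_0+Z,\qquad z_0=\Pi(k_h*f-f),\qquad Z=\Pi(F_n-\E F_n),
\]
and $\|z_0\|_\infty\le Ch^s$.

The identity $\phi_h=\phi_h*k_{h/2}$ gives $\|\phi_h\|_\infty\le Ch^{-\beta-d}$ and $\|\nabla\phi_h\|_\infty\le Ch^{-\beta-d-1}$. Hence $\|\phi_h\|_2^2\le Ch^{-2\beta-d}$ and $\E\|Z\|_2^2\le Ch^{-2\beta-d}/n$. At a fixed point, Bernstein's inequality and~\eqref{eq:scales} give
\[
\PP(|F_n-\E F_n|>\fmin/8)\le2\exp(-ch^{d/2-2s}).
\]
A union bound over a grid in $D$ of mesh $ch^{\beta+d+1}$, together with Markov's inequality, shows that the event
\[
\mathcal G=\big\{\|Z\|_\infty\le\fmin/2,\ \ \|Z\|_2^2\le\eta^{-1}h^{-2\beta-d}/n\big\}
\]
has probability at least $1-C\eta-o(1)$. For large $n$ we have $f^\star\ge0$ on $\mathcal G$.

Write $\langle z,z'\rangle=\int_Dzz'/f$. For a fixed $z$ supported in $D$ with $\|z\|_\infty\le\fmin$,
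\[
\langle Z,z\rangle=\frac1n\sum_i\big(\Phi(Y^i)-\E\Phi(Y^i)\big),\qquad
\Phi(y)=\int\phi_h(\xi-y)\,\Pi(z/f)(\xi)\,d\xi .
\]
Young's inequality gives $\|\Phi\|_\infty\le Ch^{-\beta}$ and $\|\Phi\|_2\le Ch^{-\beta}\|z\|_2$. By~\eqref{eq:scales}, the independent centered summands of $m\langle Z,z\rangle$ are bounded by a constant. Therefore
\begin{equation}\label{eq:mgf}
\E e^{m\langle Z,z\rangle}\le\exp\big(Cm^2h^{-2\beta}\|z\|_2^2/n\big).
\end{equation}
Let $Q$ be the output law conditional on $\mathcal G$, and let $(Z',\mathcal G')$ be an independent copy of $(Z,\mathcal G)$. Then
\[
1+\chi^2(Q\|f^{\otimes m})=\E\big[(1+\langle z_0+Z,z_0+Z'\rangle)^m\mid\mathcal G\cap\mathcal G'\big]
\le\PP(\mathcal G)^{-2}\,\E\big[\one_{\mathcal G'}e^{m\langle z_0+Z,z_0+Z'\rangle}\big].
\]
Integrate over $Z$ using~\eqref{eq:mgf} with $z=z_0+Z'$. By~\eqref{eq:scales}, on $\mathcal G'$ this contributes a factor of at most $e^{C\eta}$. What remains is $e^{m\langle z_0,z_0\rangle}\E e^{m\langle Z',z_0\rangle}$, which is at most $e^{C\eta}$ by~\eqref{eq:scales} and~\eqref{eq:mgf}. So $\chi^2(Q\|f^{\otimes m})\le C\eta+o(1)$. Removing the conditioning, the total variation error is at most $C\sqrt\eta+o(1)$. This is below $\varepsilon$ for small $\eta$ and large $n$. \qed

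\subsection{Proof of Corollary~\ref{cor:proxy}}\label{app:proxy}

A proxy rule produces the pair $(X',Y_0)$ from $n+1$ noisy observations. Hence $\sup_f\Delta_p\ge\Def(n+1,1)$, and Theorem~\ref{thm:main} gives the lower bound.

For the upper bound, fix $y_0$. Let
\[
q(\xi)=\frac{p(y_0-\xi)\gamma(\xi)}{(p*\gamma)(y_0)},
\]
which is the density of $y_0-X$ for $X$ drawn from~\eqref{eq:weak}. It vanishes on $D$ unless $y_0\in\mathcal X+D$, and in that case $(p*\gamma)(y_0)\ge c$. So $q\le C$ on $D$, uniformly in $y_0$. Moreover, $q_f(\xi)\propto p(y_0-\xi)f(\xi)$ is the conditional density of $\Xi$ given $Y_0=y_0$.

Run Algorithm~\ref{alg} with this $q$, with $m=1$, and with $h$ chosen as in Appendix~\ref{app:main}. Let $X'$ be $y_0$ minus the output. For large $n$, Theorem~\ref{thm:alg} shows that the law of $X'$ is within $C(n\log n)^{-s/(2\beta+d)}$ of the true posterior, for every $y_0$. For bounded $n$ the bound is trivial. \qed

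\subsection{Examples for Assumption~\ref{as:clean}}\label{app:example}

Suppose that $|\partial^j(1/\widehat p)(\omega)|\le C(1+|\omega|)^{\beta-|j|}$ for $|j|\le d+1$. The function
\[
\omega\mapsto h^\beta\,\frac{\widehat k(\omega)-\widehat k(2\omega)}{\widehat p(\omega/h)}
\]
is supported in $\{1/4\le|\omega|\le1\}$, and its derivatives up to order $d+1$ are bounded uniformly in $h\le1$. Its inverse Fourier transform is therefore bounded in $L^1$. By scaling, $\|\phi_h-\phi_{2h}\|_1\le Ch^{-\beta}$. Since $\|\phi_h\|_1$ is bounded for $h\in[1/2,1]$, summing over dyadic scales gives (ii).

Now let $\beta>0$ be arbitrary. Let $G_\beta$ be the Bessel kernel, that is, the probability density with Fourier transform $(1+|\omega|^2)^{-\beta/2}$. Let $\varphi\in C_c^\infty(\R^d)$ be even, nonnegative and nonzero, and take $p\propto(\varphi*\varphi)\,G_\beta$. Then $p$ has compact support, and $\widehat p\propto\widehat\varphi^{\,2}*\widehat G_\beta$. The function $\widehat\varphi^{\,2}$ is nonnegative and rapidly decreasing. Hence
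\[
\widehat p(\omega)\asymp(1+|\omega|)^{-\beta},\qquad|\partial^j\widehat p(\omega)|\le C_j(1+|\omega|)^{-\beta-|j|}.
\]
These bounds imply (i) and the derivative condition above. The density $p$ is bounded when $\beta>d$.

\end{document}
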